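\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{con}{Condition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\var}{\operatorname{var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\title{One-sided information bounds in a class of\\ censored transformation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a censored transformation model, the information about the Euclidean
parameter is found by solving a Fredholm equation. We ask how far procedures
that attain this information can be improved. For a scalar parameter, and for
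core models whose log-hazard and its derivative are locally bounded uniformly
in the covariates, we bound the local power of all tests of uniform asymptotic
level. The bound is the usual one unless follow-up reaches the end of the
failure time support and two explicit integrals converge there. In that case
an explicit term is added to the information, on one side of the hypothesis
only. The new bound is attained in a Makeham-type model with
covariate-dependent censoring, which satisfies all the assumptions under which
the usual bound was derived. In this example the information can increase by
an arbitrarily large factor, and a non-regular estimator has smaller asymptotic
mean squared error than the efficient estimator along every local path.
\end{abstract}

\section{Introduction}

In the proportional hazard model of Cox \cite{cox}, a failure time $T$ has
conditional cumulative hazard $\Gamma(t)e^{\theta z}$ given a covariate $Z=z$,
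with $\Gamma$ unknown. Transformation models replace this by
\begin{equation}\label{model}
A(\Gamma(t),\theta,z),
\end{equation}
where $\{A(\cdot,\theta,z)\}$ is a known family of cumulative hazards, called
the core model \cite{bkrw}. For uncensored data, efficient inference about
$\theta$ rests on a Sturm--Liouville equation \cite{bkrw,br}. For censored
data and particular cores, nonparametric maximum likelihood was shown to be
efficient in \cite{mrv,klf,zl}. General cores were treated by Dabrowska
\cite{d1,d2}. In \cite{d2} she computed the efficient information $I$ from a
Fredholm equation, under an integrability condition which allows follow-up to
extend to the end of the support of $T$. She also constructed estimators with
asymptotic variance $I^{-1}$ when the censoring distribution has an atom at the
end of follow-up.

Let us recall why $I$ is regarded as the limit of what can be done. Suppose
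that $\theta$ is scalar and that the nuisance scores form a linear space. Then
the power of a level $\gamma$ test against $\theta_0+a/\sqrt n$ is
asymptotically at most
\begin{equation}\label{usual}
\Phi(|a|\sqrt I-z_\gamma),\qquad z_\gamma=\Phi^{-1}(1-\gamma);
\end{equation}
see \cite{chs} and \cite[Section 25.6]{vdv}. Moreover, the efficient estimator
cannot be improved at one local alternative without a loss at another
\cite{hajek}. It is known that such conclusions change when the scores form
only a cone \cite{chernoff,pw,rieder}. Cones usually come from explicit
inequality constraints, and (\ref{model}) has none: a continuous strictly
increasing $\Gamma$ can be perturbed up or down at every point.

In this paper we show that the nuisance scores of (\ref{model}) can
nevertheless fill only a half-space, and we find the resulting bound. Under the
local boundedness condition of Section 2, the clock $\Gamma$ can always be
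slowed down at the end of follow-up, because the survival function of the
censoring time is decreasing. It cannot always be speeded up. This is the only
obstruction, and it can arise only if
\[
\Gamma(\tau_0)=\infty\quad\text{and}\quad b(\tau_0)+c(\tau_0)<\infty,
\]
where $\tau_0$ is the end of follow-up and $b,c$ are the coefficients of the
Fredholm equation in \cite[Section 5.3]{d2}. The integrability condition of
\cite{d2} does not exclude this case; it is implied by it. We have not found
this phenomenon in the literature on transformation models.

Section 2 proves the power bound. In the case just described, $I$ is replaced
on one side of $\theta_0$ by an explicit $I^\sharp\ge I$. Section 3 shows that
the case does not arise if censoring is independent of the covariates or if
hazard ratios are bounded. It then gives an example, with core hazard
$e^{\theta z_1-x}+z_2$, in which $I^\sharp/I$ can be made arbitrarily large.
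In Section 4 we show that in this example the new bound is attained and the
efficient estimator is dominated. The main construction is in Section 5.

Our test is tuned to one distribution for its power, but its level is uniform
over all transformations, covariate distributions and censoring distributions.
The tuning does not explain the gain, since the bound of Section 2 applies to
tuned tests as well. Our estimator is not regular, so it does not conflict with
the convolution theorem, and the projection computed in \cite{d2} is not in
question. We do not claim that $I^\sharp$ is attainable in every model in which
it is defined.

\section{Information bound}

\subsection{Martingale identities}

We observe $n$ independent copies of $(X,\delta,Z)$, where $X=T\wedge T'$,
$\delta=1(T\le T')$, and the censoring time $T'$ is conditionally independent
of $T$ given $Z$. Put $N(t)=1(X\le t,\delta=1)$ and $Y(t)=1(X\ge t)$. Fix a
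distribution $P_0$ with parameters $(\theta_0,\Gamma_0)$. Let $M$ be the
compensated version of $N$ under $P_0$, and $Q$ the subdistribution of $(X,Z)$
on $\{\delta=1\}$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner
product and norm of $L_2(Q)$. The map
\[
Uf=\int f(t,Z)\,M(dt)
\]
is an isometry of $L_2(Q)$ into $L_2^0(P_0)$.

A \emph{path} with score $\rho$ is a family $P_\eps$, $\eps\downarrow0$, of
distributions in the model such that
$\eps^{-1}(\sqrt{dP_\eps}-\sqrt{dP_0})\to\frac12\rho\sqrt{dP_0}$ in $L_2$.
Along a path, the log-likelihood ratio of $P_{1/\sqrt n}^n$ to $P_0^n$ equals
$n^{-1/2}\sum_i\rho_i-\frac12E\rho^2+o_P(1)$ \cite[Lemma 25.14]{vdv}.

\subsection{Assumptions and notation}

Let $\alpha$ be the hazard rate of the core and $\ell=\log\alpha$. Primes
denote derivatives in time, and dots derivatives in $\theta$. We omit the
argument $\theta_0$. Let $\tau_0$ and $\tau_F$ be the upper support points of
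$X$ and $T$. We write $P_{\theta,\Gamma}$ for distributions with the same
covariate and censoring distributions as $P_0$.

\begin{con}\label{con}
\begin{itemize}
\item[(i)] $A(\infty,z)=\infty$, and $\ell(x,z)$ is continuously differentiable
in $x$. For each $x_1<\infty$, the functions $\ell$ and $\ell'$ are bounded on
$[0,x_1]$, uniformly in $z$.
\item[(ii)] The parameter $\theta$ is scalar, and $\theta\mapsto
P_{\theta,\Gamma_0}$ is differentiable in quadratic mean at $\theta_0$ with
score $U\dot\ell$, where $\dot\ell\in L_2(Q)$.
\item[(iii)] Transformations are continuous increasing bijections of
$[0,\tau_F)$ onto $[0,\infty)$. If $\tau_0<\tau_F$, then $P_0(X=\tau_0)>0$.
\end{itemize}
\end{con}

The bounds in (i) follow from Conditions 2.1 and 4.2 of \cite{d2}, and (iii)
corresponds to Condition 2.2 there. In this section we measure time on the
scale $x=\Gamma_0(t)$, and put $\tau=\Gamma_0(\tau_0)\le\infty$. Let
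$F=e^{-A}$ and $G(x,z)=P_0(T'\ge x\mid Z=z)$. Define
\[
s(x)=E\,Y(x)\alpha(x,Z),\qquad
e[f](x)=\frac{E\,Y(x)f(x,Z)\alpha(x,Z)}{s(x)},
\]
and $\var[f]=e[f^2]-e[f]^2$. Set
\[
\cP(x)=\exp\Bigl(-\int_0^xe[\ell']\Bigr),\qquad
c(x)=\int_0^x\frac{dy}{\cP^2s},\qquad
b(x)=\int_0^x\cP^2\var[\ell']\,s\,dy .
\]
The integrability condition of \cite{d2}, its Condition 2.3, is
$\int_0^\tau c\,db<\infty$. We do not assume it.

The formal score of a perturbation $\phi$ of the transformation is $UL\phi$,
where $L\phi=\phi'+\ell'\phi$. Let $\cD$ be the space of locally absolutely
continuous functions on $[0,\tau)$ with $\phi(0)=0$ and $\|L\phi\|<\infty$.
Writing $\phi=\cP\psi$, we have $L\phi=\cP\psi'+(\ell'-e[\ell'])\cP\psi$, and
therefore
\begin{equation}\label{norm}
\|L\phi\|^2=\int_0^\tau\Bigl(\frac{d\psi}{dc}\Bigr)^2dc+\int_0^\tau\psi^2\,db .
\end{equation}
So $\cD$ is a Hilbert space with this norm. Let $L\phi^*$ be the projection of
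$\dot\ell$ on $L\cD$, and put
\[
\ell^*=\dot\ell-L\phi^*,\qquad I=\|\ell^*\|^2 .
\]
Under the integrability condition, $\phi^*$ is the solution of the Fredholm
equation (2.6) of \cite{d2}, and $U\ell^*$ is the efficient score found there.

We call the end point \emph{exceptional} if
\begin{equation}\label{exc}
\tau=\infty\quad\text{and}\quad b(\infty)+c(\infty)<\infty,
\end{equation}
and \emph{ordinary} otherwise. At an exceptional end point,
$\int|d\psi|\le c(\infty)^{1/2}\|L\phi\|$. Hence
\[
\partial\phi=\lim_{x\to\infty}\phi(x)/\cP(x)
\]
is a bounded linear functional on $\cD$. It is not zero, because
$b(\infty)<\infty$. Let $r\in L\cD$ represent it, so that
$\ip{r}{L\phi}=\partial\phi$, and set
\begin{equation}\label{sharp}
\Delta=\|r\|^2,\qquad
\ell^\sharp=\ell^*+\frac{\partial\phi^*}{\Delta}\,r,\qquad
I^\sharp=\|\ell^\sharp\|^2=I+\frac{(\partial\phi^*)^2}{\Delta}.
\end{equation}
Thus $\ell^\sharp$ is the residual of $\dot\ell$ after projection on
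$\{L\phi:\partial\phi=0\}$. We have $\ip{\ell^\sharp}{\dot\ell}=I^\sharp$,
$\ip{\ell^\sharp}{\ell^*}=I$ and $\ip{r}{\dot\ell}=\partial\phi^*$.

We shall use a second time scale,
\[
v(x)=\int_0^x\frac{dy}{\cP(y)},\qquad \bar v=v(\infty),
\]
where $e[\ell']$ is taken to be $0$ beyond $\tau$. At an exceptional end point,
$\bar v^2\le c(\infty)\int s\le c(\infty)<\infty$. Call $\phi=\cP\psi$
\emph{elementary} if $\psi$ is a $C^\infty$ function of $v\in[0,\bar v)$ which
vanishes at $0$ and is constant near $\bar v$. At an ordinary end point we
require this constant to be $0$.

The first lemma is a form of the classical boundary classification for
one-dimensional Dirichlet forms, see \cite[Section 1.2]{fot}. We include the
proof.

\begin{lem}\label{dense}
The elementary functions are dense in $\cD$. At an exceptional end point, those
with $\partial\phi\le0$ are dense in $\{\phi\in\cD:\partial\phi\le0\}$.
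\end{lem}

\begin{proof}
On compact subintervals of $[0,\tau)$, and on all of $[0,\tau]$ if
$\tau<\infty$, the function $s$ is bounded above and away from zero, and
(\ref{norm}) is equivalent to the Sobolev norm of $\psi$ in the variable $v$.
This settles the case $\tau<\infty$. If $\tau=\infty$, it shows that any
$\phi\in\cD$ with bounded support is a limit of elementary functions with
bounded support.

Suppose that $c(\infty)=\infty$. By truncation we may assume that $\psi$ is
bounded. The functions $\chi_j=(1-c/j)_+$ have bounded support, increase to
$1$, and satisfy $\int(d\chi_j/dc)^2dc=1/j$. Hence $\chi_j\psi\to\psi$ in the
norm (\ref{norm}).

Suppose that $c(\infty)<\infty$, so that $\psi(\infty)$ exists. If
$\psi(\infty)=0$, the functions $\operatorname{sign}(\psi)(|\psi|-1/j)_+$ have
bounded support and converge to $\psi$ by dominated convergence. If
$b(\infty)=\infty$, then $\psi(\infty)=0$ for every element of $\cD$. If
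$b(\infty)<\infty$, choose an elementary $\phi_1$ with $\partial\phi_1=1$, and
apply the preceding step to $\phi-(\partial\phi)\phi_1$.
\end{proof}

\begin{lem}\label{path}
Let $\phi$ be elementary, with $\partial\phi\le0$ if the end point is
exceptional. Then there is a path $P_{\theta_0,\Gamma_\eps}$ with score
$UL\phi$.
\end{lem}

\begin{proof}
We work on the scale $v$. There the core has hazard $\tilde\alpha=\alpha\cP$,
cumulative hazard $\tilde A$ and density $\tilde f$. The logarithmic derivative
of $\tilde\alpha$ is $\tilde k=\cP(\ell'-e[\ell'])$. It is locally bounded, and
continuous except at the atoms of $X$. We have $L\phi=\psi'+\tilde k\psi$.

For small $\eps$, the function $\omega_\eps(v)=v+\eps\psi(v)$ is increasing and
maps $[0,\bar v)$ into itself. Let $P_\eps$ be the distribution of the data
when the cumulative hazard is $\tilde A(\omega_\eps(v),z)$. A subject who
neither fails nor is censored before $\bar v$ is recorded as censored at
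$\bar v$. With respect to a measure not depending on $\eps$, the density of
$P_\eps$ is
\[
p_\eps=\{\tilde\alpha(\omega_\eps(X),Z)\,\omega_\eps'(X)\}^\delta
\exp\{-\tilde A(\omega_\eps(X),Z)\}.
\]
Its square root is absolutely continuous in $\eps$. The score at $\eps$ is the
martingale integral of
$g_\eps=\psi'/\omega_\eps'+\psi\,\tilde k(\omega_\eps,Z)$, so the Fisher
information is $J(\eps)=E_\eps[\delta g_\eps^2(X,Z)]$.

Let $\psi=-a_0\le0$ on $[v_1,\bar v)$, and fix $v_2\in(v_1,\bar v)$. The part
of $J(\eps)$ coming from $X\le v_2$ converges to the same part of $J(0)$, by
bounded convergence. Since $G$ is decreasing, the remaining part is
\[
a_0^2\,E\int_{v_2}^{\bar v}(\tilde k^2\tilde f)(v-a_0\eps,Z)\,G(v,Z)\,dv
\le a_0^2\,E\int_{v_2-a_0\eps}^{\bar v}(\tilde k^2\tilde fG)(v,Z)\,dv .
\]
This is where the sign of $\partial\phi$ is used. It follows that
$\limsup J(\eps)\le J(0)=\|L\phi\|^2$.

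We conclude as in \cite[Lemma 7.6]{vdv}. By the Cauchy--Schwarz inequality,
\[
\limsup_{\eps\downarrow0}\int\Bigl(\frac{\sqrt{p_\eps}-\sqrt{p_0}}{\eps}\Bigr)^2
\le\limsup_{\eps\downarrow0}\frac1{4\eps}\int_0^\eps J\le\frac{J(0)}4 .
\]
On $\{p_0>0\}$ the difference quotient converges almost everywhere to
$\frac12(UL\phi)\sqrt{p_0}$, whose squared norm is $J(0)/4$. So the convergence
holds in $L_2$, and $P_\eps(p_0=0)=o(\eps^2)$.

If $a_0=0$, then $\omega_\eps$ is onto and $P_\eps$ belongs to the model. If
$a_0>0$, note that $p_0=0$ on $\{X=\bar v\}$, because $A(\infty,z)=\infty$.
We can therefore choose $v_\eps<\bar v$ with $P_\eps(X>v_\eps)=o(\eps^2)$.
Change $\omega_\eps$ beyond $v_\eps$ so that it increases continuously to
$\bar v$. The new distribution belongs to the model, and its squared Hellinger
distance from $P_\eps$ is $o(\eps^2)$.
\end{proof}

\subsection{Information bound}

\begin{prop}\label{bound}
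Suppose that Condition \ref{con} holds. Let $\pi_n$ be tests such that
$\limsup_n\sup_\Gamma E_{\theta_0,\Gamma}\pi_n\le\gamma$. Then for every
$a\ne0$,
\[
\limsup_nE_{\theta_0+a/\sqrt n,\Gamma_0}\pi_n\le\Phi(|a|\sqrt{I_a}-z_\gamma).
\]
Here $I_a=I^\sharp$ if the end point is exceptional and $a\,\partial\phi^*>0$,
and $I_a=I$ in all other cases.
\end{prop}

\begin{proof}
Take $\phi$ and $\Gamma_\eps$ as in Lemma \ref{path}, with $\eps=n^{-1/2}$, and
put $\sigma=\|a\dot\ell-L\phi\|$. Under $P_{\theta_0,\Gamma_\eps}^n$, the
log-likelihood ratio of the alternative to this null distribution is
asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$. By the Neyman--Pearson
lemma, the limiting power is at most $\Phi(\sigma-z_\gamma)$. Now
\[
\sigma^2=a^2I+\|L(a\phi^*-\phi)\|^2 .
\]
By Lemma \ref{dense}, the infimum of the last term is $0$ at an ordinary end
point. At an exceptional end point it is the squared distance from $a\phi^*$ to
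the half-space $\{\partial\phi\le0\}$, which equals
$(a\,\partial\phi^*)_+^2/\Delta$.
\end{proof}

In particular, (\ref{usual}) always holds on at least one side of $\theta_0$.
Since (\ref{exc}) implies $\int c\,db<\infty$, it holds on both sides whenever
the integrability condition of \cite{d2} \emph{fails}.

\section{Examples}

\begin{ex}
Models with an ordinary end point. We show that, under Condition \ref{con}, an
exceptional end point implies
\begin{equation}\label{crude}
\int_0^\infty\frac{s(x)}{EY(x)}\,dx<\infty .
\end{equation}
Put $f=\cP(\ell'-e[\ell'])$ and $R(x,z)=\int_0^xf(y,z)A(dy,z)$. Then
$\|f\|^2=b(\infty)$ and $\alpha\cP=\alpha(0,z)+R$. We have
$(R^2F)'=(2Rf-R^2)F\alpha$, and
\[
\int_0^x(R^2F)'\,G\,dy=E[(R^2F)(T'\wedge x,Z)\mid Z]\ge0 .
\]
Taking expectations, applying the Cauchy--Schwarz inequality and letting
$x\to\infty$, we get Hardy's inequality $\|R\|\le2\|f\|$. Thus
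$\|\alpha\cP\|<\infty$. Finally $s/EY\le e[\alpha]\le e[\alpha^2]^{1/2}$, so the
integral in (\ref{crude}) is at most $\|\alpha\cP\|\,c(\infty)^{1/2}$.

Let $\tau=\infty$. If $T'$ is independent of $Z$, then $s/EY$ is the marginal
hazard of $T$, and (\ref{crude}) fails. If the ratios
$\alpha(x,z)/\alpha(x,z')$ are bounded, then $s/EY$ exceeds a constant multiple
of $\alpha(x,z')$, and (\ref{crude}) fails again. In both cases the end point
is ordinary. The second case covers the generalized odds ratio and linear
hazard examples of \cite{d2}.
\end{ex}

\begin{ex}\label{mak}
A Makeham-type model. Let
\begin{equation}\label{core}
\alpha(x,\theta,z)=e^{\theta z_1-x}+z_2,\qquad
z\in\{0,1\}\times(0,1],\quad|\theta|<1 .
\end{equation}
Here $z_1$ is a treatment indicator and $z_2$ a background hazard. We have
$A(\infty,\theta,z)=\infty$ and $e^{-1}\le\alpha(0,\theta,z)\le e+1$. Every
derivative of $\ell$ in $(x,\theta)$ is a polynomial in $z_1$ and
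$e^{\theta z_1-x}/\alpha\in(0,1)$, and is therefore bounded.

Fix $p\in(0,1)$ and $\eta\in(0,1]$. Let $Z_1$ be Bernoulli$(p)$, and let $V$ be
uniform on $(0,1)$ and independent of $Z_1$. Define $P_0$ by
\begin{equation}\label{design}
\theta_0=0,\qquad\Gamma_0(t)=-\log(1-t),\qquad Z_2=\eta V^4,\qquad T'=1-V^2 .
\end{equation}
Then $\tau_0=\tau_F=1$. Condition \ref{con} holds, and so do Conditions 2.1,
2.2 and 4.2 of \cite{d2}. There is no atom at $\tau_0$.

From now on we use the original time $t$ and write $u=1-t$. The hazard under
$P_0$ is $\lambda=1+Z_2/u$, and $\dot\ell=Z_1/\lambda$. A subject at risk at
time $t$ has $V\le\sqrt u$ and $Z_2\le\eta u^2$. For such a subject the survival
function $e^{-t}u^{Z_2}$ lies in $[e^{-2},1]$, and
\[
k=\frac{Z_2}{u^2\lambda}\in[0,\eta].
\]
Since $\ell'=-1+uk$ and $dx=dt/u$, we obtain
$u\cP=\exp(-\int_0^te[k]\,dt)\in[e^{-\eta},1]$. Also $E\,Y\lambda\ge
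e^{-2}\sqrt u$. Hence
\[
b(\infty)=\int(u\cP)^2\var[k]\,dEN\le\eta^2,\qquad
c(\infty)=\int_0^1\frac{dt}{(u\cP)^2\,E\,Y\lambda}<\infty .
\]
The end point is exceptional, and Condition 2.3 of \cite{d2} holds as well.

Put $\xi(t)=u\,\phi(\Gamma_0(t))$. Then $L\phi=\xi'+k\xi$, which we also denote
by $L\xi$. The space $\cD$ becomes
$\{\xi:\xi(0)=0,\ \int\xi'^2\sqrt u\,dt<\infty\}$, and $\partial\phi$ is a
fixed positive multiple of $\xi(1)$.

To compare $I$ with $I^\sharp$, let $\eta\to0$. Put
\[
s_0(t)=e^{-t}\sqrt{1-t},\qquad
c_0=\int_0^1\frac{dt}{s_0}=4.060\ldots,\qquad
d_0=\int_0^1s_0\,dt=0.4619\ldots
\]
Regard $Q$ as a measure in $(t,Z_1,V)$. Its density with respect to the measure
obtained for $\eta=0$ is $\lambda u^{Z_2}$, which tends to $1$ uniformly. Also
$\dot\ell\to Z_1$ uniformly. Since $\sup\xi^2\le c_0\int\xi'^2s_0$, the operator
$L$ converges in norm to the isometry $\xi\mapsto\xi'$. Therefore all the
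projections converge. In the limit, $\phi^*$ corresponds to $\xi^*(t)=pt$, and
$\sup\xi(1)^2/\int\xi'^2s_0=c_0$. Consequently $\partial\phi^*>0$ for small
$\eta$, and
\begin{equation}\label{ratio}
I\to p(1-p)d_0,\qquad
\frac{I^\sharp}{I}\to1+\frac{p}{(1-p)\,c_0d_0}\qquad(\eta\to0).
\end{equation}
The limiting ratio is $1.53\ldots$ for $p=1/2$, and it tends to infinity as
$p\to1$.
\end{ex}

For $z_2=0$, the core (\ref{core}) would be the promotion time cure model
\cite{yt}, whose cumulative hazard is bounded. Here every subject has $z_2>0$,
and no such bound holds. However, the subjects who stay longest under
observation have the smallest $z_2$. As we show next, this makes the inequality
$\int e^{-\Gamma}d\Gamma\le1$ usable at the rate $\sqrt n$, although it leaves
no trace in the linear span of the scores.

\section{Testing and estimation}

In the rest of the paper $P_0$ is given by (\ref{design}), with $\eta$ small
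enough that $I>0$ and $\partial\phi^*>0$. Let $\cM$ be the full model with core
(\ref{core}). In it $\theta$, $\tau_F$, the transformation, the covariate
distribution and the conditional censoring distribution are all arbitrary.

\begin{prop}\label{stat}
Let $g=a_1\ell^*+a_2r$, where $a_2>0$ and $\ip{g}{\dot\ell}\ne0$. There are
statistics $S_n=S_n(g)$ with values in $[-\infty,\infty)$ such that
\begin{itemize}
\item[(i)] for every real $x$,
\[
\limsup_n\ \sup_{\cM}\
P\bigl(\sqrt n\,(S_n-\theta\ip{g}{\dot\ell})>x\|g\|\bigr)\le1-\Phi(x);
\]
\item[(ii)] under $P_0$, $\sqrt nS_n=n^{-1/2}\sum_{i=1}^n(Ug)_i+o_P(1)$.
\end{itemize}
\end{prop}

The proof is in Section 5. Put $\theta_n^\sharp=S_n(\ell^\sharp)/I^\sharp$.

\begin{prop}\label{test}
The lower confidence bound $\theta_n^\sharp-z_\gamma/\sqrt{nI^\sharp}$ has
asymptotic coverage at least $1-\gamma$, uniformly over $\cM$. The test that
rejects when this bound is positive has asymptotic level $\gamma$ uniformly
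over the hypothesis $\theta\le0$. For every $a>0$, its power at
$P_{a/\sqrt n,\Gamma_0}$ converges to
\[
\Phi(a\sqrt{I^\sharp}-z_\gamma).
\]
\end{prop}

\begin{proof}
The first two statements follow from Proposition \ref{stat}(i). By part (ii)
and Le Cam's third lemma, $\sqrt n\,\theta_n^\sharp$ is asymptotically
$\mathcal N(a,1/I^\sharp)$ under the alternative.
\end{proof}

So the bound of Proposition \ref{bound} is attained, and (\ref{usual}) is false
in this model. A test with power (\ref{usual}) needs $I^\sharp/I$ times as many
observations to match this one. By (\ref{ratio}), that factor can be
arbitrarily large.

We turn to estimation. Call a path in $\cM$ a \emph{local path} if its
Euclidean parameter is $a\eps+o(\eps)$ for some real $a$. All nuisance
parameters may vary along it. The asymptotic mean squared error of an estimator
along the path is the second moment of the limit distribution of $\sqrt n$
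times its error, under $P_{1/\sqrt n}$.

\begin{prop}\label{est}
\begin{itemize}
\item[(i)] Let $\phi\in\cD$. Then $UL\phi$ is a limit of scores of paths with
$\theta\equiv0$ if and only if $\partial\phi\le0$. In particular, the least
favorable score $UL\phi^*$ is not such a limit.
\item[(ii)] Let $\hat\theta_n$ be any estimator which is asymptotically linear
at $P_0$ with the efficient influence function $U\ell^*/I$. Its asymptotic mean
squared error is $1/I$ along every local path. That of
$\max(\hat\theta_n,\theta_n^\sharp)$ is strictly smaller along every local
path, and at $P_0$ it equals $\frac12(1/I+1/I^\sharp)$.
\end{itemize}
\end{prop}

\begin{proof}
Consider a local path with score $\rho$. By Proposition \ref{stat}(ii) and the
third lemma, $\sqrt nS_n(g)$ is asymptotically
$\mathcal N(E[\rho\,Ug],\|g\|^2)$ along it. Proposition \ref{stat}(i) then
gives
\begin{equation}\label{cone}
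E[\rho\,Ug]\le a\ip{g}{\dot\ell}.
\end{equation}
With $g=r$ and $a=0$, this proves the necessity in (i). Sufficiency follows
from Lemmas \ref{dense} and \ref{path}.

Apply (\ref{cone}) with $g=\pm\ell^*+a_2r$ and let $a_2\downarrow0$. This gives
$E[\rho\,U\ell^*]=aI$, so the normalized error of $\hat\theta_n$ is
asymptotically $\mathcal N(0,1/I)$. With $g=\ell^\sharp$ we find that
$m_0=a-E[\rho\,U\ell^\sharp]/I^\sharp$ is nonnegative. Since
$\ip{\ell^\sharp}{\ell^*}=I$,
\[
\bigl(\sqrt n\,\theta_n^\sharp-a,\ \sqrt n(\hat\theta_n-\theta_n^\sharp)\bigr)
\Rightarrow(W_1-m_0,\ W_2),
\]
where $W_1\sim\mathcal N(0,1/I^\sharp)$ and
$W_2\sim\mathcal N(m_0,1/I-1/I^\sharp)$ are independent. The normalized error
of the maximum converges in distribution to $W_1+(W_2)_+-m_0$. As $m_0\ge0$, we
have $|(W_2)_+-m_0|\le|W_2-m_0|$, with strict inequality when $W_2<0$. So the
second moment of the limit is less than $1/I$. At $P_0$ we have $m_0=0$ and
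$E(W_2)_+^2=\frac12\var W_2$.
\end{proof}

\section{Proof of Proposition \ref{stat}}

\subsection{An auxiliary lemma}

We use the following form of the martingale central limit theorem
\cite[Chapter VIII]{js}. If square integrable martingales started at $0$ have
jumps bounded by constants tending to $0$, and their terminal quadratic
variations converge in probability to a constant $\sigma^2$, then their
terminal values are asymptotically $\mathcal N(0,\sigma^2)$.

\begin{lem}\label{clt}
Let $R_n$ be square integrable martingales on $[0,1]$, started at $0$, with
jumps bounded by constants $\eps_n\to0$. Let $\sigma>0$ and $d_n\downarrow0$.
Then
\[
\limsup_nP\bigl(R_n(1)>x\sigma,\ |[R_n](1)-\sigma^2|\le d_n\bigr)\le1-\Phi(x).
\]
\end{lem}

\begin{proof}
Continue $R_n$ after time $1$ by an independent Brownian motion. Let $T_n'$ be
the first time that $[R_n]\ge\sigma^2-d_n$, and $T_n''$ the first time that
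$[R_n]>\sigma^2+d_n$. Then $R_n(T_n')\Rightarrow\mathcal N(0,\sigma^2)$. By
Doob's inequality,
\[
E\sup_{T_n'\le t\le T_n''}\{R_n(t)-R_n(T_n')\}^2\le4(2d_n+\eps_n^2).
\]
On the event in the lemma, $T_n'\le1\le T_n''$.
\end{proof}

\subsection{Construction of the statistic}

We first censor each subject artificially at time $1-(Z_2/\eta)^{1/2}$, and
discard it if this time is negative. This changes nothing under $P_0$. Under
every distribution in $\cM$, the vector
\[
\zeta(t)=\bigl(1,\ Z_1,\ Z_2/(\eta u^2)\bigr)^T
\]
now lies in $[0,1]^3$ whenever $Y(t)=1$. The compensator of $N$ is
$\int Y\zeta^Td\Lambda$, where
\begin{equation}\label{aalen}
\Lambda_1=1-e^{-\Gamma},\qquad\Lambda_2=(e^\theta-1)\Lambda_1,\qquad
d\Lambda_3=\eta u^2\,d\Gamma .
\end{equation}
This is an additive hazard model, and we shall use the least squares method of
Aalen \cite{aalen}. Write $\Lambda^0$ for $\Lambda$ under $P_0$, so that
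$\Lambda^0_1(t)=t$ and $\Lambda_2^0=0$. Put
\[
H(t)=E_0[Y\zeta\zeta^T]
=\sqrt u\;E\bigl[e^{-t}u^{\eta u^2V^4}(1,Z_1,V^4)^T(1,Z_1,V^4)\bigr].
\]
The matrix $H(t)/\sqrt u$ is Lipschitz on $[0,1)$, and its eigenvalues are
bounded above and away from zero.

\medskip\noindent\emph{The weight function.}
We have $g=a_1Z_1/\lambda-\xi'-k\xi$ for some $\xi\in\cD$. Define
\[
w(t)=E_0[Yg\lambda],\qquad q(t)=E_0[YgZ_2].
\]
For $\xi_1\in\cD$,
\[
\ip{g}{L\xi_1}=\int_0^1(w\xi_1'+q\xi_1/u^2)\,dt .
\]
This vanishes when $\xi_1$ is smooth with compact support in $(0,1)$. So $w$ has
a locally absolutely continuous version on $[0,1)$, with
\begin{equation}\label{flux}
w'=q/u^2 .
\end{equation}
Taking $\xi_1(t)=t$, we get $w(1-)=a_2\ip{r}{L\xi_1}>0$. Next,
\[
w=a_1E_0[YZ_1]-\xi'E_0[Y\lambda]-\xi\,E_0[YZ_2]/u^2 .
\]
The three expectations are locally Lipschitz on $[0,1)$, because $X$ has a
locally bounded density. Hence $\xi'$ has a continuous version. Then $q$ is
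continuous, $w$ is continuously differentiable, and $\xi'$ is locally
Lipschitz. So $g$ is locally Lipschitz in $t$, uniformly in the covariates.

Fix $t_0\in(0,1)$ with $w(t_0)>0$. Below, $K$ denotes constants which may depend
on $t_0$ but not on $n$ or on the distribution in $\cM$. Let
\[
h=g\quad\text{for }t\le t_0,\qquad
h=w(t_0)\,\zeta^TH^{-1}(1,0,0)^T\quad\text{for }t>t_0,
\]
and put $m=(m_1,m_2,m_3)^T=E_0[Yh\zeta]$. Then $|h|\le K/\sqrt u$ on the risk
set. On $[0,t_0]$, the function $m$ is Lipschitz, $\eta u^2m_3=q$ and
$m_1+q/u=w$. On $(t_0,1)$ we have $m=(w(t_0),0,0)^T$. Set
\[
\sigma=\|h\|,\qquad\beta=\ip{h}{\dot\ell}=\int_0^{t_0}m_2\,dt .
\]
The contribution of $(t_0,1)$ to $\|h\|^2$ is at most a fixed multiple of
$w(t_0)^2\int_{t_0}^1u^{-1/2}dt$. Therefore
\begin{equation}\label{approx}
\|h-g\|\to0,\quad\sigma\to\|g\|,\quad\beta\to\ip{g}{\dot\ell}
\qquad\text{as }t_0\to1 .
\end{equation}

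\medskip\noindent\emph{The statistic.}
Let $t_n=1-n^{-3/4}$, and let $H_n$ and $m^{(n)}$ be the sample versions of $H$
and $m$. Let $\mathcal E_t$ be the event
\[
|H_n(t)-H(t)|\le n^{-2/5},\qquad\sqrt u\,|m^{(n)}(t)-m(t)|\le n^{-2/5}.
\]
For $t\le t_n$ we have $n^{-2/5}\le n^{-1/40}\sqrt u$. So for large $n$,
$|H_n^{-1}|\le K/\sqrt u$ on $\mathcal E_t$. Define predictable weights by
\[
h_{ni}(t)=h(t,Z_i)+\zeta_i^TH_n^{-1}(m-m^{(n)})(t)
\]
if $t\le t_n$ and $\mathcal E_t$ occurs, and by $h_{ni}(t)=0$ otherwise. In the
first case,
\begin{equation}\label{match}
\frac1n\sum_iY_ih_{ni}\zeta_i=m,\qquad
Y_i\,|h_{ni}-h(t,Z_i)|\le\frac{Kn^{-1/40}}{\sqrt u}.
\end{equation}
Put
\[
\tilde S_n=\frac1n\sum_i\int h_{ni}\,dN_i-\int_0^{t_n}m^Td\Lambda^0,\qquad
\hat\Lambda(t)=\frac1n\sum_i\int_0^t1(\mathcal E_y)H_n^{-1}\zeta_i\,N_i(dy).
\]
Let $\mathcal A_n$ be the event that the following three conditions hold:
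\begin{itemize}
\item[(a)] $\mathcal E_t$ occurs for all $t\le t_n$;
\item[(b)] $\sup_{t\le t_0}|\hat\Lambda_1(t)-t|\le n^{-1/3}$ and
$|\hat\Lambda_2(t_0)|\le n^{-1/3}$;
\item[(c)] $|n^{-1}\sum_i\int h_{ni}^2\,dN_i-\sigma^2|\le d_n$.
\end{itemize}
The constants $d_n\downarrow0$ are chosen in Section 5.4. We set
$S_{n,t_0}=\tilde S_n\ip{g}{\dot\ell}/\beta$ on $\mathcal A_n$, and
$S_{n,t_0}=-\infty$ otherwise. We take $t_0$ close enough to $1$ that the factor
$\ip{g}{\dot\ell}/\beta$ is positive.

\subsection{Verification of the uniform bound}

Consider any distribution in $\cM$, which may depend on $n$. If
$\tau_F\le t_n$, the risk set at $t_n$ is empty and (a) fails for large $n$. So
assume that $\Gamma(t_n)<\infty$. Let $M_i$ be the compensated version of $N_i$
under this distribution, and put $D(t)=\Lambda_1(t)-t$.

On the event (a), $\hat\Lambda-\Lambda$ coincides on $[0,t_0]$ with a martingale
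that has at most $n$ jumps, each of size at most $K/n$. Its second moment is
therefore at most $K/n$. By Doob's inequality, $P(\mathcal A_n)\le Kn^{-1/3}$
unless
\begin{equation}\label{close}
\sup_{t\le t_0}|D(t)|\le2n^{-1/3}\quad\text{and}\quad
|\Lambda_2(t_0)|\le2n^{-1/3}.
\end{equation}
We may thus assume (\ref{close}). It implies $|\theta|\le Kn^{-1/3}$.

By (\ref{match}), on the event (a) we have
\begin{equation}\label{dec}
\sqrt n\,\tilde S_n=R_n(1)+\sqrt n\,B_n,
\end{equation}
where
\[
R_n(t)=n^{-1/2}\sum_i\int_0^th_{ni}\,dM_i,\qquad
B_n=\int_0^{t_n}m^Td(\Lambda-\Lambda^0).
\]
The term $B_n$ is not random. By (\ref{aalen}),
\[
B_n=\int_0^{t_0}\{m_1\,dD+q\,d(\Gamma-\Gamma_0)\}
+(e^\theta-1)\int_0^{t_0}m_2\,d\Lambda_1+w(t_0)\{D(t_n)-D(t_0)\}.
\]
On $[0,t_0]$ we have $\Gamma-\Gamma_0=-\log(1-D/u)=D/u+O(n^{-2/3})$ uniformly.
Since $q$ is Lipschitz, integration by parts shows that the remainder
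contributes $O(n^{-2/3})$ to the first integral. By (\ref{flux}), the rest of
that integral is
\[
\int_0^{t_0}\Bigl\{\Bigl(m_1+\frac qu\Bigr)dD+\frac{qD}{u^2}\,dt\Bigr\}
=\int_0^{t_0}d(wD)=w(t_0)D(t_0).
\]
The second term of $B_n$ is $\theta\beta+O(n^{-2/3})$, again by parts. Hence
\[
B_n=\theta\beta+w(t_0)D(t_n)+O(n^{-2/3}).
\]
Whatever the transformation, $\Lambda_1\le1$, and so $D(t_n)\le n^{-3/4}$. As
$w(t_0)>0$, we conclude that
\begin{equation}\label{drift}
\sqrt n\,(B_n-\theta\beta)\le Kn^{-1/6}.
\end{equation}

The jumps of $R_n$ are at most $Kn^{3/8-1/2}$, and condition (c) states that
$|[R_n](1)-\sigma^2|\le d_n$. Lemma \ref{clt}, (\ref{dec}) and (\ref{drift})
now give, for every $x$,
\begin{equation}\label{unif}
\limsup_n\ \sup_{\cM}\
P\bigl(\mathcal A_n,\ \sqrt n(\tilde S_n-\theta\beta)>x\sigma\bigr)\le1-\Phi(x).
\end{equation}
By monotonicity in $x$ and continuity of $\Phi$, this holds uniformly in $x$.

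\subsection{Verification of the expansion under $P_0$}

The coordinates of $Y\zeta\zeta^T$ and $\sqrt u\,Yh\zeta$ are processes of total
variation at most $K$ on $[0,1)$. Each is a difference of two bounded monotone
processes, so its sample mean converges uniformly at the rate $n^{-1/2}$
\cite[Example 2.11.16]{vw}. Thus (a) holds with probability tending to $1$. So
does (b), by the martingale bound of Section 5.3.

By (\ref{match}),
\begin{align*}
E_0\,\frac1n\sum_i\int\{h_{ni}-h(t,Z_i)\}^2dN_i
&\le Kn^{-1/20}\int_0^1u^{-1/2}dt\\
&\quad+E_0\int1(t>t_n\text{ or (a) fails})\,Y_1h^2(t,Z_1)\lambda\,dt .
\end{align*}
The right side tends to $0$, because $h\in L_2(Q)$. It follows that
\[
R_n(1)=n^{-1/2}\sum_i(Uh)_i+o_P(1),\qquad[R_n](1)\to_P\sigma^2 .
\]
Choose $d_n\downarrow0$ so slowly that (c) holds with probability tending to
$1$. Then $P_0(\mathcal A_n)\to1$. Since $B_n=0$ under $P_0$, (\ref{dec}) gives
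\begin{equation}\label{lin}
\sqrt n\,S_{n,t_0}=\frac{\ip{g}{\dot\ell}}{\beta}\,
n^{-1/2}\sum_i(Uh)_i+o_P(1).
\end{equation}

By (\ref{approx}), (\ref{unif}) and (\ref{lin}), the statistics $S_{n,t_0}$
satisfy (i) and (ii) of the proposition up to errors whose upper limits, as
$n\to\infty$, tend to $0$ as $t_0\to1$. Therefore $S_n=S_{n,t_0(n)}$ satisfies
(i) and (ii) if $t_0(n)\to1$ sufficiently slowly. \qed

\end{document}
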